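# Tight Worst-Case Rates for LAMB with Exact Gradients: The Fourth-Root Cost of Second-Moment Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The LAMB optimizer of You et al. (2020) normalizes the Adam update layer by layer. Its original analysis gives a $1/T$ rate for the squared gradient criterion when $\beta_2=0$, but only $1/\sqrt T$ when $\beta_2>0$. Its authors expected the second case to be the better one and left the question open.

We determine the worst-case rate with exact gradients for all $0\le\beta_1\le\beta_2<1$. Assume a fixed number of layers of equal width at least four, the usual clipped scaling function, no weight decay, a small positive stabilizer and a long enough horizon. With the best constant learning rate, the worst-case value of $\min_{t\le T}\|\nabla f(x_t)\|_1^2/d$ is

$$\Theta\left(\frac{\Delta L_{avg}}{(1-\beta_1)^{3/4}(1-\beta_2)^{1/4}\,T}\right),$$

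where $\Delta$ bounds the initial gap and $L_{avg}$ is the average layer smoothness. On the same problems, Adam and LARS have rates that do not involve $\beta_2$, so the loss comes from combining the two kinds of adaptivity. When $\beta_1=0$, no deterministic learning rate schedule fixed in advance avoids it. Up to a logarithm, our upper bound also covers stochastic gradients and any number of layers.

## 1 Introduction

Large batches shorten training only if the optimizer needs few steps once its gradients are accurate. LAMB (You et al., 2020) was designed for this regime. It divides each coordinate of the momentum by a running root mean square of past gradients, as Adam does (Kingma & Ba, 2015). It then rescales each layer's update to a prescribed length, as LARS does (You et al., 2017).

The memory of the first operation is set by $\beta_2$. For $\beta_2=0$, LAMB is a sign method, and You et al. prove a $1/T$ rate governed by the average smoothness of the layers. For $\beta_2>0$, the case used in practice, their bound is weaker. They suggest that the true behavior is nevertheless better than at $\beta_2=0$, and defer the matter to future work.

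We show how far their bound can be improved. The $1/T$ rate can be recovered, but its constant must grow with the memory.

**Contributions.** Write $M=1/(1-\beta_1)$ and $N=1/(1-\beta_2)$. All results assume $\beta_1\le\beta_2$, equal layer widths and no weight decay. The conditions on the horizon and the stabilizer are given in Section 3.

- We prove an upper bound for LAMB with momentum and stochastic gradients. With batch size $T$ and a small stabilizer, it gives the $1/T$ rate up to a logarithm, in the criterion that You et al. use for $\beta_2=0$.
- We construct noiseless examples for the clipped scaling function and layers of width at least four. For a fixed number of layers they match the upper bound, and the tuned rate is of order $M^{3/4}N^{1/4}\Delta L_{avg}/T$.
- For $\beta_1=0$, the setting of the original theorem, we prove the factor $N^{1/4}$ for every deterministic schedule fixed in advance. This includes warmup and decay.
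- With exact gradients, Adam and LARS achieve $O(M\Delta L_{avg}/T)$. LAMB is therefore slower in the worst case than both of its ingredients, by a factor of order at least $(N/M)^{1/4}$.

### 1.1 Related Work

The closest result is Theorem 3 of You et al. (2020), recalled below. Nado et al. (2021) found that well-tuned standard optimizers match LARS and LAMB in large batch experiments, and derived a bound of the same type for Adam. Fang et al. (2026) analyze normalization of stochastically preconditioned updates under heavy-tailed noise. We know of no published result that determines LAMB's dependence on $\beta_1$ and $\beta_2$.

For unnormalized updates, Li et al. (2024) and Xie et al. (2024) prove $\ell_1$ rates for RMSProp. Xie et al. show that its deterministic rate essentially matches sign descent over a wide range of $\beta_2$. Our bound for Adam is a version of this fact with momentum, included for comparison.

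Periodic large gradients appear in the counterexamples of Reddi et al. (2018). Kim (2026) shows that rare noise outliers, stored in the second moment, slow Adam under a restriction on its step sizes. Our examples also store large gradients. They have no noise, so each large gradient must respect smoothness and be paid for in function value. This constraint produces the exponent $1/4$.

We borrow several tools. Raising the objective between iterates without changing the observed gradients is an idea used by Drori & Shamir (2020). The handling of momentum lag follows Cutkosky & Mehta (2020). Lemma 1 adapts the logarithmic summation bound of Défossez et al. (2022), and Lemma 2 is a discrete Gagliardo–Nirenberg inequality.

## 2 Preliminaries

**Notation.** A vector $x\in\mathbb R^d$ consists of $h$ layers $x^{(i)}\in\mathbb R^n$, where $n=d/h$. The norm $\|\cdot\|$ is Euclidean. Squares, roots and quotients of vectors are elementwise. The letters $c,C$ denote positive absolute constants, and $\lesssim,\gtrsim$ hide such constants.

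We use the assumptions of You et al. The objective satisfies $f(x_1)-\inf f\le\Delta$ and

$$\|\nabla_i f(x)-\nabla_i f(y)\|\le L_i\|x^{(i)}-y^{(i)}\|\qquad\text{for all }x,y,i. \tag{1}$$

The sum, mean, maximum and minimum of the $L_i>0$ are $\|L\|_1$, $L_{avg}$, $L_\infty$ and $L_{\min}$. A minibatch gradient $g_t$ with batch size $b$ satisfies

$$\mathbb E\|g_t^{(i)}-\nabla_if(x_t)\|^2\le\sigma_i^2/b,\qquad \|g_t\|_\infty\le G.$$

*Exact gradients* means $g_t=\nabla f(x_t)$ and $\sigma=0$.

Throughout, $0\le\beta_1\le\beta_2<1$, so $1\le M\le N$. The stabilizer is $\epsilon>0$. With Adam's usual bias correction, define

$$m_t=\frac{\sum_{s\le t}\beta_1^{t-s}g_s}{\sum_{s\le t}\beta_1^{t-s}},\qquad v_t=\frac{\sum_{s\le t}\beta_2^{t-s}g_s^2}{\sum_{s\le t}\beta_2^{t-s}},\qquad r_t=\frac{m_t}{\sqrt{v_t}+\epsilon}. \tag{2}$$

LAMB without weight decay is

$$x_{t+1}^{(i)}=x_t^{(i)}-\eta_t\,\phi(\|x_t^{(i)}\|)\,\frac{r_t^{(i)}}{\|r_t^{(i)}\|},\qquad 0<\alpha_l\le\phi\le\alpha_u .$$

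A layer with $r_t^{(i)}=0$ does not move. We set

$$\mathcal G(x)=\frac{\|\nabla f(x)\|_1}{\sqrt d},\qquad \kappa=\frac{\alpha_u}{\alpha_l},\qquad \Lambda=\log\left(e+\frac{NG^2}{\epsilon^2}\right).$$

In the known guarantee below, $\tilde\sigma$ is the vector of coordinatewise noise levels and $\hat x$ is a uniformly random iterate.

**Theorem 1 (You et al., 2020, Theorem 3).** *Let $\beta_1=0$ and $b=T$, and choose a suitable constant learning rate. If $\beta_2=0$, then*

$$(\mathbb E\,\mathcal G(\hat x))^2=O\left(\frac{\Delta L_{avg}}T+\frac{\|\tilde\sigma\|_1^2}{Th}\right).$$

*If $\beta_2>0$, then*

$$\mathbb E\|\nabla f(\hat x)\|^2=O\left(G\sqrt{nN}\;\frac{\sqrt{\Delta\|L\|_1}+\|\tilde\sigma\|_1}{\sqrt T}\right).$$

Since $\mathcal G\le\|\nabla f\|$, the second bound gives $(\mathbb E\,\mathcal G(\hat x))^2=O(T^{-1/2})$. We compare the two cases in the common criterion $\mathcal G$.

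## 3 Convergence Rates

**General Strategy.** Two effects slow LAMB. Old gradients can inflate the denominator of useful coordinates, and a large $\|r_t^{(i)}\|$ shrinks the whole layer's update. We study both on windows of about $N$ steps. On such a window, $\|r_t^{(i)}\|^2$ has a bounded average, so the decrease of $f$ controls an $\ell_{4/3}$ average of the gradient over time. The denominator depends on an $\ell_2$ average. Smoothness links these two averages, and the lower bound uses the triangular sequences for which the link is tight.

For a constant learning rate $\eta$, put

$$\ell=\eta\alpha_u,\qquad a=\frac{\ell\|L\|_1}{\sqrt h},\qquad \mathcal E=\frac{\Delta}{\ell T\sqrt h}+Ma+\frac{\|\sigma\|_1}{\sqrt{hb}},\qquad \Psi=\mathcal E+\mathcal E^{7/8}(Na)^{1/8}.$$

The quantity $\mathcal E$ is the usual error bound for a normalized momentum method. The second term of $\Psi$ is the cost of second-moment memory. All proofs are in the Appendix.

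### 3.1 Upper Bound

**Theorem 2.** *Run LAMB with any constant learning rate for $T\ge N^2\Lambda$ steps.*

1. *We have*
$$\frac1T\sum_{t\le T}\mathbb E\,\mathcal G(x_t)\lesssim\kappa\sqrt\Lambda\,\Psi+\epsilon\sqrt d .$$
2. *With exact gradients,*
$$\min_{t\le T}\mathcal G(x_t)\lesssim\kappa\sqrt{\min\{h,\Lambda\}}\;\Psi+\epsilon\sqrt d .$$

Note that $\Psi\le2(N/M)^{1/8}\mathcal E$. Taking $b=T$ and $\ell=\sqrt{\Delta/(M\|L\|_1T)}$ therefore gives

$$(\mathbb E\,\mathcal G(\hat x))^2\lesssim\kappa^2\Lambda\left(\frac NM\right)^{1/4}\left(\frac{M\Delta L_{avg}}T+\frac{\|\sigma\|_1^2}{Th}\right)+\epsilon^2d .$$

For $\epsilon$ polynomially small in $T$, this is a $1/T$ rate up to a logarithm. The gradient bound $G$ enters only through that logarithm.

### 3.2 Lower Bounds

Let $\mathcal F$ be the set of pairs $(f,x_1)$ satisfying (1), $f(x_1)-\inf f\le\Delta$ and $\sup_x\|\nabla f(x)\|_\infty\le\sqrt{L_\infty\Delta}$. The lower bounds use the following setting.

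**(H)** Gradients are exact, $n\ge4$, and $\phi(z)=\alpha_u$ for all sufficiently large $z$.

This covers constant $\phi$ and the clipped function $\phi(z)=\min\{\max\{z,\alpha_l\},\alpha_u\}$ recommended by You et al. Exact gradients satisfy the noise assumption at every batch size.

**Theorem 3.** *Assume (H), fix a constant learning rate and a horizon $T$, and let $\tilde\Delta=\Delta/(\ell^2\|L\|_1)$.*

1. *For some $(f,x_1)\in\mathcal F$,*
$$\min_{t\le T}\mathcal G(x_t)\gtrsim a\min\left\{\sqrt{\tilde\Delta},\;1+\tilde\Delta/T\right\}.$$
2. *Suppose $T\ge N$, $MN\le\tilde\Delta\le NT$ and $\epsilon\sqrt n\le c\,\ell L_{\min}$. Then for some $(f,x_1)\in\mathcal F$,*
$$\min_{t\le T}\mathcal G(x_t)\gtrsim\Psi\ge M^{7/8}N^{1/8}a .$$

The last expression does not depend on $T$. It is a worst-case floor on the gradient at the given learning rate. Optimizing the learning rate gives our main result.

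**Corollary 4.** *Assume (H) and take $G=\sqrt{L_\infty\Delta}$. Suppose that*

$$T\ge N^2\max\{N,\Lambda\},\qquad \epsilon\sqrt n\le cL_{\min}\sqrt{\frac{\Delta}{\|L\|_1NT}}.$$

*Then LAMB with a constant learning rate satisfies*

$$M^{3/4}N^{1/4}\frac{\Delta L_{avg}}T\;\lesssim\;\inf_{\eta>0}\,\sup_{\mathcal F}\,\min_{t\le T}\mathcal G(x_t)^2\;\lesssim\;\kappa^2\min\{h,\Lambda\}\,M^{3/4}N^{1/4}\frac{\Delta L_{avg}}T .$$

Both hypotheses hold for all large $T$ if, for example, $\epsilon=1/T$. Without momentum, the lower bound extends to arbitrary schedules.

**Theorem 5.** *Assume (H), $\beta_1=0$, $T\ge N^{5/4}$ and $\epsilon\sqrt n\le cL_{\min}\sqrt{\Delta/(\|L\|_1T)}$. For every fixed sequence $\eta_1,\dots,\eta_T\ge0$, there is $(f,x_1)\in\mathcal F$ on which LAMB satisfies*

$$\min_{t\le T}\mathcal G(x_t)^2\gtrsim N^{1/4}\,\frac{\Delta L_{avg}}T .$$

### 3.3 Comparison with Adam and LARS

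LARS is the update of Section 2 with $m_t$ in place of $r_t$. We parametrize Adam as $x_{t+1}=x_t-(\ell/\sqrt n)\,r_t$, with one learning rate for all layers.

**Proposition 6.** *With exact gradients, a constant learning rate and $T\ge N^2\Lambda$, the average $\frac1T\sum_{t\le T}\mathcal G(x_t)$ is $O(\kappa\mathcal E)$ for LARS and $O(\mathcal E+\epsilon\sqrt d)$ for Adam.*

**Discussion on convergence rates.** Under the hypotheses of Corollary 4, with $h$ and $\kappa$ fixed, the tuned worst-case values of $\min_t\mathcal G(x_t)^2$ are as follows.

| Method | Rate, in units of $\Delta L_{avg}/T$ |
|---|---|
| LARS | $O(M)$ |
| Adam | $O(M)$ |
| LAMB | $\Theta\big(M\,(N/M)^{1/4}\big)$ |

In particular, the term $\Delta L_{avg}/T$ that Theorem 1 gives at $\beta_2=0$ cannot hold uniformly in $\beta_2$. The extra factor depends only on the ratio of the two memories, and it disappears when $\beta_1=\beta_2$.

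## 4 The Hard Instances

This section describes the construction informally. Appendix B contains the proof. Use units in which the step length and the smoothness are one, and split a layer into four groups of coordinates. The aim is to keep the gradient large while spending about $B\ge M$ units of function value per step.

**Spikes.** The first group has a baseline gradient $K$. Once every $N$ steps, this gradient rises to height $H$ and returns at unit slope. A spike costs about $H^2$, so we can afford $H\approx\sqrt{BN}$. It keeps the group's second moment at about $H^3/N$.

Another group has a tiny constant gradient. Between spikes it absorbs most of the normalized step. The baseline then costs only about $K^2/\sqrt{H^3/N}$ per step. Setting this equal to $B$ gives $K\approx B^{7/8}N^{1/8}$.

Adam accelerates on a spike, so a spike of the same height and duration costs far more function value. LAMB crosses it at constant speed.

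**Climbing with momentum.** The two remaining groups restore function value. One has an oscillating gradient and nonnegative momentum, so it alternately moves downhill and uphill. The other acts as a gate, taking a share of the normalized step only during the downhill phase. The net gain is of order $M$ per step. This pays indefinitely for spikes with $B\approx M$, and yields the floor $M^{7/8}N^{1/8}$.

## 5 Conclusion

Under the conditions of Corollary 4 and for a fixed number of layers, second-moment memory costs LAMB a factor of order $((1-\beta_1)/(1-\beta_2))^{1/4}$ relative to the guarantees for Adam and LARS. This is a worst-case statement: the examples depend on the hyperparameters, and we have not optimized constants. We do not show that the noise term or the factor $\min\{h,\Lambda\}$ is necessary. The lower bound for arbitrary schedules is proved only for $\beta_1=0$.

# Appendix

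## A Proof of Theorem 2

**Lemma 1.** *For every coordinate $j$ and every interval $I$ of steps, $\sum_{t\in I}r_{t,j}^2\le2|I|+2N\Lambda$.*

*Proof.* Drop $j$ and let

$$P_t=\frac1M\sum_{s\le t}\beta_1^{t-s}g_s^2,\qquad Q_t=\frac1N\sum_{s\le t}\beta_2^{t-s}g_s^2.$$

Jensen's inequality gives $m_t^2\le P_t/(1-\beta_1^t)\le P_t/(1-\beta_2^t)$. Also $v_t=Q_t/(1-\beta_2^t)$ and $1-\beta_2^t\ge1/N$. Hence $r_t^2\le P_t/(Q_t+\epsilon^2/N)$.

If $M\ge N/2$, then $P_t\le2Q_t$ and we are done. Otherwise, substitute $g_s^2=M(P_s-\beta_1P_{s-1})$ to get

$$NQ_t=MP_t+\left(1-\frac MN\right)\sum_{s<t}\beta_2^{t-1-s}P_s\ge\frac12\sum_{s\le t}\beta_2^{t-s}P_s .$$

Let $V_t=(\epsilon^2+\sum_{s\le t}\beta_2^{t-s}P_s)/N$. Then $r_t^2\le2P_t/V_t$ and $P_t\le N(V_t-\beta_2V_{t-1})$. Thus

$$\frac{r_t^2}2\le1+N\beta_2\left(1-\frac{V_{t-1}}{V_t}\right)\le1+N\beta_2\log\frac{V_t}{V_{t-1}} .$$

Sum over $I$ and use $\epsilon^2/N\le V_t\le\epsilon^2/N+G^2$. ∎

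For a finite sequence $y$, write $|y|_p=(\operatorname{avg}_t|y_t|^p)^{1/p}$.

**Lemma 2.** *If $y_1,\dots,y_J\ge0$ and $|y_{t+1}-y_t|\le\lambda$ with $\lambda>0$, then*

$$|y|_2\lesssim|y|_{4/3}+|y|_{4/3}^{6/7}(J\lambda)^{1/7}.$$

*Proof.* Let $H=\max_ty_t$ and $Y=|y|_{4/3}$. At least $\min\{J,H/(2\lambda)\}$ terms are at least $H/2$. Therefore

$$Y^{4/3}\ge(H/2)^{4/3}\min\{1,H/(2J\lambda)\},$$

which gives $H\le2Y+2Y^{4/7}(J\lambda)^{3/7}$. Now use $|y|_2\le H^{1/3}Y^{2/3}$. ∎

### A.1 A weighted gradient norm

Partition $[T]$ into consecutive windows $W_1,W_2,\dots$ with lengths in $[N,4N]$. Write $|y|_{p,k}$ for the norm $|y|_p$ over $W_k$. For a nonnegative sequence, the average of its window means is within a factor 4 of its time average.

For a nonnegative sequence indexed by windows, define

$$Z_k^*=\sum_{l\le k}e^{-(k-l)/4}Z_l .$$

Then $Z_k\le Z_k^*$ and $\operatorname{avg}_kZ_k^*\lesssim\operatorname{avg}_kZ_k$. Subadditivity of the square root also gives $\operatorname{avg}_k\sqrt{Z_k^*}\lesssim\operatorname{avg}_k\sqrt{Z_k}$.

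Fix a layer $i$ and suppress its index. Put

$$w_t=\nabla_if(x_t),\quad \xi_t=\|g_t-w_t\|,\quad \lambda=\ell L_i,\quad \rho_t=\frac{\|r_t\|}{\sqrt n},\quad z_t=\frac{\langle m_t,r_t\rangle}{\sqrt n}\ge0.$$

For $k\ge2$ and $t\in W_k$, define

$$D_{k,j}=\epsilon+\max_{s\in W_k}\sqrt{v_{s,j}},\quad S_k=\frac{\sum_jD_{k,j}}{\sqrt n},\quad \omega_{k,j}=\left(1+\frac{\sqrt nD_{k,j}}{S_k}\right)^{-1},\quad e_t=\|m_t-w_t\|.$$

On the first window, set $S_1=0$, $\omega_{1,j}=1$ and $e_t=\|w_t\|$. Finally, let

$$y_t=\Big(\sum_j\omega_{k,j}w_{t,j}^2\Big)^{1/2}\quad(t\in W_k),\qquad U_k=|e|_{2,k}+|\xi|_{2,k}+\epsilon\sqrt n .$$

We have $\omega_{k,j}\le1$ and $\sum_j\omega_{k,j}^{-1}\le2n$. For $k\ge2$ we also have $\omega_{k,j}\le S_k/(\sqrt nD_{k,j})$, so $\sum_j\omega_{k,j}m_{t,j}^2\le S_kz_t$. Cauchy–Schwarz and the triangle inequality give, on every window,

$$\|w_t\|_1/\sqrt n\le\sqrt2\,y_t,\qquad y_t\le\sqrt{S_kz_t}+e_t. \tag{3}$$

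If $t\in W_k$ and $k\ge2$, the denominator of $v_t$ in (2) is at least $N/2$. Moreover $\beta_2^{t-s}\le e^{-(k-l-1)}$ for $s\in W_l$ with $s\le t$. Hence

$$D_{k,j}\lesssim\epsilon+\sum_{l\le k}e^{-(k-l)/2}\,|g_{\cdot,j}|_{2,l}.$$

Write $g=w+(g-w)$ and apply Cauchy–Schwarz over $j$ to each part. This gives

$$\sum_j|g_{\cdot,j}|_{2,l}\le\sqrt{2n}\,|y|_{2,l}+\sqrt n\,|\xi|_{2,l}.$$

Let $Z_k=|y|_{2,k}$. Since $\sum_{l\le k'\le k}e^{-(k-k')/4}e^{-(k'-l)/2}\lesssim e^{-(k-l)/4}$, the last two displays imply

$$S_k^*\lesssim Z_k^*+U_k^*. \tag{4}$$

Neither (3) nor (4) uses the rule by which $x_t$ is updated.

### A.2 Interpolation

Let $p_t=\langle m_t,r_t\rangle/\|r_t\|$, with $p_t=0$ if $r_t=0$. Then $z_t=p_t\rho_t$. Put

$$Y_k=|y|_{4/3,k},\qquad X_k=|p|_{1,k}\,|\rho|_{2,k}.$$

Hölder's inequality gives $|\sqrt{p\rho}\,|_{4/3,k}\le\sqrt{X_k}$. So (3) yields $Y_k\le\sqrt{S_kX_k}+U_k$, and by Cauchy–Schwarz,

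$$Y_k^*\le\sqrt{S_k^*X_k^*}+U_k^*.$$

LAMB moves the layer by at most $\ell$, so $y$ is $\lambda$-Lipschitz within each window. Lemma 2, (4) and Hölder's inequality give

$$S_k^*\lesssim Y_k^*+(Y_k^*)^{6/7}(N\lambda)^{1/7}+U_k^*.$$

If $Y_k^*\ge2U_k^*$, these two bounds imply

$$(Y_k^*)^2\lesssim X_k^*\left(Y_k^*+(Y_k^*)^{6/7}(N\lambda)^{1/7}\right).$$

In all cases, therefore,

$$Y_k^*\lesssim X_k^*+(X_k^*)^{7/8}(N\lambda)^{1/8}+U_k^*.$$

Let $\mathbf X_k$, $\mathbf U_k$ and $\mathbf p_k$ be $h^{-1/2}$ times the sums over layers of $X_k$, $U_k$ and $|p|_{1,k}$. Sum the last bound over layers, using (3) and Hölder's inequality:

$$\operatorname{avg}_{t\in W_k}\mathcal G(x_t)\lesssim\mathbf X_k^*+(\mathbf X_k^*)^{7/8}(Na)^{1/8}+\mathbf U_k^*. \tag{5}$$

### A.3 Descent

The mean lag under the weights defining $m_t$ is at most $M$. By Minkowski's inequality,

$$(\mathbb E\|m_t-w_t\|^2)^{1/2}\le M\lambda+\sigma_i/\sqrt b. \tag{6}$$

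Smoothness and $\ell/\kappa\le\eta\phi\le\ell$ give

$$f(x_{t+1})\le f(x_t)+\sum_i\left(-\frac\ell\kappa\,p_t^{(i)}+\ell\|m_t^{(i)}-w_t^{(i)}\|+\frac{L_i\ell^2}2\right).$$

Telescoping and using (6), we obtain

$$\operatorname{avg}_k\mathbb E\,\mathbf p_k\lesssim\kappa\mathcal E. \tag{7}$$

It remains to bound $e_t$ on the first window. A gradient step of size $1/L_i$ in each layer shows that $\sum_i\|\nabla_if(x_1)\|^2/(2L_i)\le\Delta$. Hence

$$h^{-1/2}\sum_i|e^{(i)}|_{2,1}\le\sqrt{2\Delta L_{avg}}+4Na.$$

This window has weight at most $4N/T$ in the average over $k$. We have $T\ge N^2$, $\mathcal E\ge a$ and $\mathcal E\ge\sqrt{\Delta L_{avg}/T}$, so its contribution is $O(\mathcal E)$. Together with (6), this gives

$$\operatorname{avg}_k\mathbb E\,\mathbf U_k\lesssim\mathcal E+\epsilon\sqrt d. \tag{8}$$

**Part 1.** Lemma 1 gives $|\rho|_{2,k}\le2\sqrt\Lambda$ in every layer, so $\mathbf X_k\le2\sqrt\Lambda\,\mathbf p_k$. Average (5) over $k$ and take expectations. Jensen's inequality, (7) and (8) finish the proof.

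**Part 2.** The bound with $\Lambda$ follows from Part 1. For the bound with $h$, let $R_k=\max_i|\rho^{(i)}|_{2,k}$. Lemma 1 gives $\sum_{t\le T}\rho_t^2\le4T$ in each layer, so $\operatorname{avg}_kR_k^2\lesssim h$. Since $\mathbf X_k\le\mathbf p_kR_k$,

$$\operatorname{avg}_k\sqrt{\mathbf X_k^*}\lesssim\left(\operatorname{avg}_k\mathbf p_k\cdot\operatorname{avg}_kR_k\right)^{1/2}\lesssim(\kappa\sqrt h\,\mathcal E)^{1/2}.$$

By Markov's inequality and (8), some window satisfies both $\mathbf X_k^*\lesssim\kappa\sqrt h\,\mathcal E$ and $\mathbf U_k^*\lesssim\mathcal E+\epsilon\sqrt d$. Apply (5) to that window. ∎

## B Proof of Theorem 3

### B.1 From gradient sequences to objectives

Fix a length unit $\ell_0>0$ and a constant $A\ge1$. Put

$$\tilde\Delta=\frac{\Delta}{\ell_0^2\|L\|_1},\qquad \ell_t=\frac{\eta_t\alpha_u}{\ell_0},\qquad q=\lfloor n/4\rfloor.$$

Given $g_1,\dots,g_T\in\mathbb R^4$ and $\epsilon'>0$, compute $r_t$ from (2) with stabilizer $\epsilon'$, and let $u_t=r_t/\|r_t\|$. Call the sequence *admissible for $\epsilon'$* if, for some $R>0$ and all $t$:

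- **(A1)** $r_t$ is nonzero and has nonnegative entries.
- **(A2)** $\|g_t\|\le R$, $R^2\le A\tilde\Delta$ and $\|g_{t+1}-g_t\|\le A\ell_t$.
- **(A3)** $\sum_{s\le t}\ell_s\langle g_s,u_s\rangle\le A\tilde\Delta+A\sum_{s\le t}\ell_s\min\{\ell_s,R\}$.

**Lemma 3.** *Assume (H). There is $c_A>0$, depending only on $A$, with the following property. Suppose that for each layer $i$ there is a sequence that is admissible for $\epsilon_i'=\epsilon\sqrt q/(c_AL_i\ell_0)$ and has $g_{t,1}\ge K$ for all $t$. Then for some $(f,x_1)\in\mathcal F$, LAMB satisfies*

$$\min_{t\le T}\mathcal G(x_t)\ge\frac{c_AK\ell_0\|L\|_1}{3\sqrt h}.$$

We use Whitney's extension theorem in the following form (Stein, 1970, Chapter VI, Theorem 4, after rescaling). Let $y_t$ be finitely many points of $\mathbb R^4$. Suppose that $f_t\in\mathbb R$ and $g_t\in\mathbb R^4$ satisfy $|f_t|\lesssim R^2$, $\|g_t\|\lesssim R$ and, for all $s,t$,

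$$\|g_t-g_s\|\lesssim\|y_t-y_s\|,\qquad|f_t-f_s-\langle g_s,y_t-y_s\rangle|\lesssim\|y_t-y_s\|^2. \tag{9}$$

Then some $C^1$ function $F$ on $\mathbb R^4$ has these values and gradients, with $|F|\lesssim R^2$, $\|\nabla F\|\lesssim R$ and $\operatorname{Lip}(\nabla F)\lesssim1$.

*Proof of Lemma 3.* Constants in this proof may depend on $A$. For an admissible sequence, set $y_1=0$, $f_1=0$ and

$$y_{t+1}=y_t-\ell_tu_t,\qquad f_{t+1}=f_t-\ell_t\langle g_t,u_t\rangle+A\ell_t\min\{\ell_t,R\}.$$

By (A3), $f_t\ge-A\tilde\Delta$. Let $\tau(y)$ be minus the sum of the four coordinates of $y$. By (A1), $\tau(y_{t+1})-\tau(y_t)\ge\ell_t$. The length of the path between $y_s$ and $y_t$ is therefore at most $2\|y_t-y_s\|$. Summing increments along the path and using (A2) proves (9).

Let $P$ be the piecewise linear function with $P(\tau(y_t))=f_t$, extended by constants at both ends. It is $O(R)$-Lipschitz and at least $-A\tilde\Delta$. Convolve it with a fixed smooth probability kernel rescaled to $[-R,R]$. The result $\tilde P$ satisfies

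$$\tilde P\ge-A\tilde\Delta,\qquad|\tilde P-P|\lesssim R^2,\qquad|\tilde P'|\lesssim R,\qquad|\tilde P''|\lesssim1.$$

Put $F_0=\tilde P\circ\tau$. The residual data $f_t-F_0(y_t)$ and $g_t-\nabla F_0(y_t)$ satisfy all hypotheses of the extension theorem. Adding their extension to $F_0$ gives a function $F$ with

$$\nabla F(y_t)=g_t,\qquad\operatorname{Lip}(\nabla F)\lesssim1,\qquad\|\nabla F\|\lesssim\sqrt{\tilde\Delta},\qquad F(0)-\inf F\lesssim\tilde\Delta .$$

Choose four disjoint groups of $q$ coordinates in $\mathbb R^n$. Let $Q:\mathbb R^4\to\mathbb R^n$ be the isometry whose columns are their indicators divided by $\sqrt q$. With $F_i$ the function built for layer $i$, define

$$f(x)=\sum_ic_AL_i\ell_0^2\;F_i\!\left(Q^\top(x^{(i)}-x_1^{(i)})/\ell_0\right).$$

For small $c_A$, this function satisfies (1), has gap at most $\Delta$, and obeys $\|\nabla_if\|\le L_i\sqrt{\Delta/\|L\|_1}\le\sqrt{L_\infty\Delta}$. So $(f,x_1)\in\mathcal F$.

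Take all coordinates of $x_1$ so negative that $\phi(\|x^{(i)}\|)=\alpha_u$ whenever $x\le x_1$ coordinatewise. We claim that $x_t^{(i)}=x_1^{(i)}+\ell_0Qy_t$. If this holds up to time $t$, the observed gradients are $c_AL_i\ell_0Qg_s$ for $s\le t$. By the choice of $\epsilon_i'$, the normalized direction is $Qu_t$. By (A1) we have $x_t\le x_1$, so the step has length $\ell_0\ell_t$. This proves the claim by induction.

The first group contributes at least $c_AL_i\ell_0\sqrt q\,K$ to $\|\nabla_if(x_t)\|_1$, and $q\ge n/9$. ∎

For Theorem 3, take $\ell_0=\ell$, so that $\ell_t=1$.

**Part 1.** Take $g_t=(R,0,0,0)$ with $R=\min\{\sqrt{\tilde\Delta},1+\tilde\Delta/T\}$. Since $R\le\min\{1,R\}+\tilde\Delta/T$, this sequence is admissible with $A=1$ for every $\epsilon'$. Apply Lemma 3.

**Part 2** occupies the rest of this section. Let $B=M+\tilde\Delta/T$. The hypotheses give

$$M\le B\le2N,\qquad BN\le2\tilde\Delta,\qquad\Psi\lesssim aB^{7/8}N^{1/8}.$$

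By Lemma 3 and the condition on $\epsilon$, it suffices to construct, for each $\epsilon'\in(0,1]$, an admissible sequence with $g_{t,1}\gtrsim B^{7/8}N^{1/8}$ and an absolute constant $A$.

Fix $c_1=1/(4\cdot96^2)$ and $\iota=c_1^3/2^{13}$. The fourth coordinate is constant:

$$g_{t,4}=\frac{\iota\epsilon'}{1-\iota}\le1,\qquad\text{so that}\qquad r_{t,4}=\iota .$$

### B.2 The spikes

Let $\zeta\in(0,1/4]$ be a small absolute constant, chosen in B.4. Until then, hidden constants do not depend on $\zeta$. Put

$$H=\zeta\sqrt{BN},\qquad\theta=(H/N)^{1/4}\le(2\zeta)^{1/4},\qquad K=\theta^3H=\zeta^{7/4}B^{7/8}N^{1/8}.$$

If $H<1$, then $B,N\le\zeta^{-2}$. In that case $\Psi$ is at most a constant times $a$, and Part 1 proves the claim because $\tilde\Delta\ge1$. Assume from now on that $H\ge1$. Since $H\le N/2$, this forces $N\ge2$.

With $J=\lceil N\rceil$, define

$$\psi_t=\big(H-\operatorname{dist}(t-1,J\mathbb Z)\big)_+,\qquad g_{t,1}=K+\psi_t\le2H.$$

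We first bound the second moment from below. If $t\le H/2+1$, all gradients so far are at least $H/2$. Otherwise, at least $H/2$ of the last $\min\{t,J\}$ gradients are at least $H/2$, and each has weight at least $\beta_2^N/N\ge1/(4N)$ in $v_t$. In both cases,

$$v_{t,1}\ge\frac{H^3}{32N}=\frac{\theta^4H^2}{32}.$$

Next, $\sum_{s\le t}\psi_s\lesssim H^2(t/N+1)$. For $s\ge M$, the denominator of $m_s$ in (2) is at least $M/2$. For $s<M$, we have $m_{s,1}\le2H$. Hence $\sum_{s\le t}m_{s,1}\le2\sum_{s\le t}g_{s,1}+2MH$, and

$$\sum_{s\le t}r_{s,1}\lesssim\theta t+\frac{H+M}{\theta^2}. \tag{10}$$

Now use $u_{s,1}\le\min\{1,r_{s,1}/\iota\}$, the identity $K\theta=H^2/N=\zeta^2B$, and $H,M\le\sqrt{BN}$. We obtain

$$\sum_{s\le t}g_{s,1}u_{s,1}\le\sum_{s\le t}\psi_s+\frac K\iota\sum_{s\le t}r_{s,1}\lesssim\zeta^2Bt+BN. \tag{11}$$

### B.3 Climbing with momentum

Let $P=\lfloor c_1M/16\rfloor$, and let $M_0$ be an absolute constant such that $M\ge M_0$ implies $P\ge16/c_1$. If $M<M_0$, set $g_{t,2}=g_{t,3}=0$ and go to B.4. Otherwise, put $\gamma=P/M\in[c_1/32,c_1/16]$ and

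$$\mu_t=\sin^2\frac{\pi t}{2P},\qquad\delta_t=\mu_t-\mu_{t-1}=\sin\frac\pi{2P}\,\sin\frac{\pi(2t-1)}{2P},\qquad\nu_t=P(\delta_t)_+ .$$

These sequences have period $2P$, and $\mu_0=\nu_0=0$. Each period consists of $P$ rising steps, where $\delta_t>0$, followed by $P$ falling steps. On each half, $\sum|\delta_t|=1$. Also $|\delta_t|\le2/P$ and $|\delta_t-\delta_{t-1}|\le5/P^2$.

Define the gate and the oscillating coordinate by

$$g_{t,2}=\gamma\big(\nu_{t-1}+M(\nu_t-\nu_{t-1})\big),\qquad g_{t,3}=P(\mu_{t-1}+M\delta_t).$$

Then $|g_{t,2}|\le7$, $|g_{t,3}|\le3M$ and $|g_{t+1,3}-g_{t,3}|\le2+5/\gamma$. The momentum recursion gives

$$m_{t,2}=\frac{\gamma\nu_t}{1-\beta_1^t}\ge0,\qquad m_{t,3}=\frac{P\mu_t}{1-\beta_1^t}\ge0.$$

We claim that $v_{t,3}\ge M^2/32$ for $t\ge M$. The mean of $|g_{s,3}|$ over any $2P$ consecutive steps is at least $M-P\ge M/2$. Divide the past into such blocks, going backward from $t$. There is at least one, since $2P\le M$. Within a block, the weights of $v_t$ differ by a factor of at most $\beta_2^{-N}\le4$. The leftover oldest steps carry at most half of the total weight. So $v_{t,3}\ge\frac18(M/2)^2$, as claimed.

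For $t\ge M$, we therefore have

$$r_{t,2}\ge\frac{\gamma\nu_t}8,\qquad\frac{\gamma\mu_t}4\le r_{t,3}\le12\gamma,$$

and $r_{t,2}=0$ on falling steps. Consider a full period that starts after time $M$.

*Rising steps.* Here $r_{t,2}/r_{t,3}\ge\nu_t/96$, so

$$u_{t,3}\le(1+\nu_t^2/96^2)^{-1/2}\le1-c_1\nu_t^2.$$

The mean of $\nu_t$ over these steps is 1. By Jensen's inequality,

$$\sum_{\rm rising}\delta_tu_{t,3}\le1-\frac{c_1}P\sum_{\rm rising}\nu_t^3\le1-c_1 .$$

*Falling steps.* Those with $\mu_t<c_1/8$ contribute at most $c_1/8+2/P\le c_1/4$ to $\sum|\delta_t|$. On the others,

$$1-u_{t,3}\le\frac{r_{t,1}+\iota}{r_{t,3}}\le\frac{32(r_{t,1}+\iota)}{c_1\gamma}.$$

Our choice of $\iota$ gives $32\iota/(c_1\gamma)\le c_1/8$. Therefore

$$\sum_{\rm falling}|\delta_t|u_{t,3}\ge1-\frac{3c_1}8-\frac CP\sum_{\rm falling}r_{t,1}.$$

The remaining term $P\mu_{t-1}u_{t,3}$ sums to at most $2P^2\le c_1PM/8$ over the period. Adding the three contributions,

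$$\sum_{\rm period}g_{t,3}u_{t,3}\le-\frac{c_1}2PM+CM\sum_{\rm period}r_{t,1}.$$

Up to any time $t$, only $O(M)$ steps lie outside such full periods, and each contributes $O(M)$. Moreover $M\le H/\zeta$ and $H/\theta^2=\theta^2N\le N$, so $(H+M)/\theta^2\le2N/\zeta$. Summing over periods and using (10),

$$\sum_{s\le t}g_{s,3}u_{s,3}\le\left(-\frac{c_1}4+C\theta\right)Mt+\frac{CMN}\zeta. \tag{12}$$

### B.4 Admissibility

Choose $\zeta$ so small that $C\theta\le c_1/8$ in (12), and that the coefficient of $Bt$ in (11) is at most $c_1/8$. Coordinates 2 and 4 together contribute at most 8 per step to $\langle g_s,u_s\rangle$.

If $M\ge M_0$, add (11) and (12). If $M<M_0$, use (11) alone. In both cases,

$$\sum_{s\le t}\langle g_s,u_s\rangle\le(B-M)t+(M_0+8)t+CBN\lesssim\tilde\Delta+t .$$

Take $R=C\sqrt{BN}\ge1$, with $C$ large enough that $\|g_t\|\le R$. The last display is (A3) for an absolute constant $A$. The gradient increments are $O(1)$ and $R^2\lesssim\tilde\Delta$, which is (A2). All momenta are nonnegative and $r_{t,4}>0$, which is (A1). Finally, $g_{t,1}\ge K\gtrsim B^{7/8}N^{1/8}$. ∎

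## C Proof of Corollary 4

For the upper bound, take $\ell=\sqrt{\Delta/(M\|L\|_1T)}$. Then $\mathcal E=2Ma$ and $a^2=\Delta L_{avg}/(MT)$, so

$$\Psi^2\lesssim M^{3/4}N^{1/4}\Delta L_{avg}/T.$$

The hypothesis on $\epsilon$ gives $\epsilon^2d\lesssim\Delta L_{avg}/T$. Apply Theorem 2(2).

For the lower bound, fix any $\eta$ and note that $a^2\tilde\Delta=\Delta L_{avg}$. There are three cases.

- If $\tilde\Delta<MN$, Theorem 3(1) gives $\min_t\mathcal G(x_t)^2\gtrsim\Delta L_{avg}/(MN)$. This suffices because $T\ge N^3$.
- If $\tilde\Delta>NT$, Theorem 3(1) gives $\min_t\mathcal G(x_t)^2\gtrsim\Delta L_{avg}\min\{1,\tilde\Delta/T^2\}\ge N\Delta L_{avg}/T$.
- Otherwise $\ell\ge\sqrt{\Delta/(\|L\|_1NT)}$, so Theorem 3(2) applies. Since $B\ge\tilde\Delta/T$ and $B\ge M$,

$$\Psi^2\ge a^2B^{7/4}N^{1/4}\ge\frac{a^2\tilde\Delta}T\,M^{3/4}N^{1/4}.\qquad∎$$

## D Proof of Theorem 5

Use Lemma 3 with $\ell_0=\sqrt{\Delta/(\|L\|_1T)}$. Then $\tilde\Delta=T$, the $\ell_t\ge0$ are arbitrary, and it suffices to treat $\epsilon'\le1$. Put

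$$H=\sqrt N,\qquad K=N^{1/8},\qquad R=3H,\qquad\bar\ell_t=\min\{\ell_t,R\},\qquad s_t=\sum_{j<t}\ell_j .$$

We place each spike where the schedule moves slowly. Divide $[T]$ into windows $W_k$ of $J=\lceil N\rceil$ steps, the last possibly incomplete. For a complete window, let $I_k=\sum_{t\in W_k}\ell_t$. Its $J$ positions $s_t$ lie in an interval of length $I_k$. By pigeonhole, some interval of length $H$ contains at least $J/(1+I_k/H)$ of them, counted with multiplicity. Let $z_k$ be its center, and define

$$\psi(s)=\max_k\,(H-|s-z_k|)_+,\qquad g_t=\big(K+\psi(s_t),\,0,\,0,\,\epsilon'\big).$$

The function $\psi$ is 1-Lipschitz and takes values in $[0,H]$. Thus (A1) and (A2) hold. It remains to verify (A3).

Since $r_{t,4}=1/2$ and $\beta_1=0$, we have $u_{t,1}\le\min\{1,2g_{t,1}/\sqrt{v_{t,1}}\}$. Considering separately $\psi(s_t)\ge K$ and $\psi(s_t)<K$ gives

$$\langle g_t,u_t\rangle\le2\psi(s_t)+\chi_t+1,\qquad\chi_t=\min\left\{2K,\;\frac{8K^2}{\sqrt{v_{t,1}}}\right\}.$$

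Let $t\in W_{k+1}$. If $N\ge2$, each step of $W_k$ has weight $\gtrsim1/N$ in $v_t$. Hence $v_{t,1}\gtrsim H^2/(1+I_k/H)$, and

$$\chi_t^2\lesssim\frac{K^4}{H^2}+\frac{K^4I_k}{H^3}\le1+\frac{I_k}N.$$

If $N<2$, the bound $\chi_t^2\lesssim1$ holds because $\chi_t\le2K$. The first window contributes $O(NK^2)=O(N^{5/4})$ to $\sum\chi_t^2$. Consequently, for every $t\le T$,

$$\sum_{j\le t}\chi_j^2\lesssim T+\sum_{j\le t}\ell_j .$$

For $0\le z\le R$, we have $\ell_jz\le\ell_j\bar\ell_j+z^2$. Applying this with $z=\chi_j$ and with $z=1$ gives

$$\sum_{j\le t}\ell_j(\chi_j+1)\lesssim T+\sum_{j\le t}\ell_j\bar\ell_j .$$

For the spikes, we have

$$\ell_j\psi(s_j)\le\int_{s_j}^{s_{j+1}}\psi(s)\,ds+\ell_j\bar\ell_j,\qquad\int_{\mathbb R}\psi(s)\,ds\le\frac TN\,H^2=T.$$

These bounds prove (A3) with an absolute constant $A$. Lemma 3 now gives $\min_t\mathcal G(x_t)\gtrsim N^{1/8}\sqrt{\Delta L_{avg}/T}$. ∎

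## E Proof of Proposition 6

We use the notation of Appendix A. For LARS, the derivation of (6) and (7) applies with $p_t=\|m_t\|$. The claim follows from $\|w_t\|_1/\sqrt n\le p_t+\|m_t-w_t\|$.

For Adam, a layer moves by $\ell\rho_t$, and Lemma 1 gives $\sum_t\rho_t^2\le4T$. The weights of $m_t$ put mass at most $\beta_1^k$ on lags of at least $k$. Hence

$$\|m_t-w_t\|\le\lambda\sum_{1\le k<t}\beta_1^k\rho_{t-k}.$$

Young's convolution inequality gives $\sum_t\|m_t-w_t\|^2\le4M^2\lambda^2T$. By smoothness,

$$f(x_{t+1})\le f(x_t)-\ell\sum_i\left(z_t^{(i)}-\rho_t^{(i)}\|m_t^{(i)}-w_t^{(i)}\|-\frac{\ell L_i}2\big(\rho_t^{(i)}\big)^2\right).$$

Telescoping and Cauchy–Schwarz yield

$$h^{-1/2}\sum_i\operatorname{avg}_tz_t^{(i)}\lesssim\mathcal E. \tag{13}$$

On the first window, Lemma 1 gives $\|w_t\|\le\|w_1\|+C\lambda N\sqrt\Lambda$. Since $T\ge N^2\Lambda$, this and the bound on $\sum_t\|m_t-w_t\|^2$ show that (8) holds for Adam.

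From (3), $Z_k\le\sqrt{S_k|z|_{1,k}}+U_k$. Apply the star operation and Cauchy–Schwarz, and then substitute (4). This gives

$$Z_k^*\lesssim\big(|z|_{1,\cdot}\big)_k^*+U_k^* .$$

Sum over layers and average over windows. By (3), (8) and (13), $\frac1T\sum_t\mathcal G(x_t)\lesssim\mathcal E+\epsilon\sqrt d$. ∎
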